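# An Approximate Bellman Principle for Monotone Submodular Path Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dijkstra-like algorithms compare partial paths at a node and discard the worse ones. With a submodular objective, one such decision can lose a constant factor, and the published error bound for submodular α-dominance is exponential in the number of nodes on a path. We ask how much must be lost in total. For nonnegative monotone submodular objectives, we show that the answer is polylogarithmic. We give every path a random key and prune by ordinary dominance in budget and key. Let the graph have $n$ nodes and $m$ edges, and let a path have at most $c$ distinct nodes. In a directed acyclic graph without a budget constraint, the search keeps one label per node and makes at most $m+1$ oracle calls. With high probability, the resulting tree approximates the best path to every node within a factor $O(\log n\log^3 c)$. In any directed graph with positive edge budgets, the search answers a budgeted query with the same guarantee, using $\tilde O(c)$ labels per node and $\tilde O(mc)$ time and oracle calls. We also prove two lower bounds for every fixed number of labels per node. A loss of $(\log n)^{\Omega(1)}$ at some node can be unavoidable, and deterministic rules that do not look ahead can be forced to lose $n^{\Omega(1)}$.**

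## I. Introduction

Path search with an additive objective rests on Bellman's principle: the better of two partial paths remains better after any common extension. In a directed acyclic graph (DAG), one label per node is therefore enough, and the optimal paths to all destinations fit into one tree. Under a budget constraint, it is enough to keep the labels that are not dominated in budget and score.

The principle fails for constrained path search with submodular maximization (CPS-SM) [1], also known as submodular orienteering [2].

**Example 1.** *Two streets lead from a hotel to a square. One passes a park and the other passes a museum. From the square, a visitor can continue to a second park or to a second museum. The score is the number of categories seen. Both destinations can be reached with score 2, but whichever label is kept at the square, one destination receives score 1.*

Chen et al. [1] address this with submodular α-dominance, a pairwise test under which each pruning step loses a factor of at most $\alpha$. Multiplying these losses gives their algorithm SDD an error bound exponential in the number of nodes on a path, and SDD may still store exponentially many labels. Their heuristic CBFS caps the number of labels per node and has no error bound. This leads to a basic question. *If a search keeps only one label per node, or prunes only by pairwise dominance, how much does it have to lose overall?*

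We show that the loss is polylogarithmic if paths are compared by a suitable random key. Every node of an optimal path lies on the label that wins at that node. Hence the optimum is at most the value of the union of these labels, and this union is small when the labels share long prefixes. A good comparison rule must thus reward progress while rarely switching between labels that diverged long ago. We achieve both with a hierarchy of Poisson clocks.

**Contributions.** For nonnegative monotone submodular objectives, we prove the following.

i) Every DAG without a budget constraint has one tree whose paths are $O(\log n\log^3c)$-approximate for all destinations. With high probability, a single forward sweep finds it using at most $m+1$ oracle calls (Theorem 2).

ii) With positive edge budgets, the same rule answers CPS-SM within this ratio in $\tilde O(mc)$ time and oracle calls, with high probability. Its worst-case number of labels per node is optimal up to polylogarithmic factors (Theorem 3).

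iii) In some DAGs every tree loses $\Omega(\log^{1/3}n)$ at some destination. Every deterministic one-label rule that does not look ahead can be forced to lose $\Omega(n^{1/3})$. Both bounds extend, with smaller exponents, to any fixed number of labels (Theorem 4).

The worst-case loss of the best tree is therefore $(\log n)^{\Theta(1)}$. Our results are theoretical. The constants are large, and we report no experiments.

## II. Related Work

Dynamic programming over budget and score is classical for additive objectives [6]. For submodular objectives, the closest pruning rule is that of [1]. Sakaue et al. [7] keep one solution per node of a decision diagram, with a guarantee that depends on the curvature of the objective.

Other algorithms are not restricted to pairwise pruning. Chekuri and Pál [2] give a logarithmic approximation in quasi-polynomial time. In polynomial time, Rohwedder and Zenklusen [3] obtain $O(n^\varepsilon)$, and Rohwedder [4] obtains $2^{O(\sqrt{\log n\log\log n})}$. The latter algorithm treats all destinations together, but its paths are not required to form a tree. Belgi and Nutov [5], building on history exchanges of Hajiaghayi and Yun, obtain a deterministic $O(\log c)$-approximation. Their ratio is better than ours. Their search keeps many histories for each node and remaining budget, with a bound of $O(n^9c^{30})$ states per parameter guess. We show that one history suffices for a polylogarithmic ratio, and our search generates $\tilde O(mc)$ paths in total.

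Several of our ideas have precedents. Rohwedder [4] splits paths by objective value and uses Cohen's random priorities [8] so that a path meets few rooted parts. His recursion loses a polylogarithmic factor at each level, whereas the errors of our levels add up. Exponential shifts [9] and random-walk perturbations [10] are known ways to make a leader change rarely. Paying for a change of label by the suffix after a common prefix also appears in [5]. The nested clocks and their analysis are, to our knowledge, new.

## III. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ nodes, $m$ edges, a source $v_s$, edge budgets $b(u,v)>0$ and a budget limit $\Delta$. Let $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ be monotone and submodular, and hence subadditive. We write $f(A\mid B)=f(A\cup B)-f(B)$. An oracle call, an arithmetic operation on reals and the sampling of an exponential variable each take unit time. The notation $\tilde O$ hides powers of $\log n$.

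**Definition 1. Admissible Path.** *A path may repeat nodes. Its budget score $BS(P)$ is the sum of its edge budgets, and its objective score $OS(P)$ is the value of $f$ on its node set. It is admissible if it starts at $v_s$ and $BS(P)\le\Delta$. Its parent $P^-$ is obtained by deleting its last edge.*

A CPS-SM query asks for an admissible path to a target $v_t$ with maximum objective score. We let $c$, with $2\le c\le n$, be a known upper bound on the number of distinct nodes of an admissible path. One may always take $c=n$.

**Definition 2. Labeling.** *A labeling is a prefix-closed set of admissible paths, called labels. The labels ending at $v$ form $L(v)$, and the width is $\max_v|L(v)|$. The labeling is $\rho$-accurate if, for every node $v$ and every admissible path $O$ to $v$, some $P\in L(v)$ has $BS(P)\le BS(O)$ and $OS(P)\ge OS(O)/\rho$.*

**Definition 3. Octave.** *A path with $OS(P)>0$ lies in octave $h(P)=\lfloor\log_2OS(P)\rfloor$. The number of octaves that contain an admissible path is $\Lambda$.*

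The score of a path is between $1$ and $n$ times the largest singleton value on it. Hence $\Lambda\le n(2+\log_2n)$ for every $f$.

## IV. Algorithm CDD

Let $\lambda=\lceil\gamma\ln n\rceil$ for a sufficiently large absolute constant $\gamma$. Let $r\ge0$ be the least integer with $2^r(r+2)^2\lambda\ge c$, and put $D=(r+2)^2\lambda$. Then

$$r\le\log_2c,\qquad c\le2^rD=O(c+\lambda).\tag{1}$$

We first group the admissible paths of positive score by their prefixes.

**Definition 4. Clan.** *For $0\le\ell\le r$, divide each interval $[2^h,2^{h+1})$ into half-open $\ell$-cells of length $2^{h+\ell-r}$. Let $a_\ell(P)$ be the shortest prefix of $P$ whose score is in the same $\ell$-cell as $OS(P)$. Paths with the same $a_\ell$ form an $\ell$-clan, and this prefix is its founder. All paths of one octave form an $(r+1)$-clan.*

The cells are nested, so each $\ell$-clan lies in one $(\ell+1)$-clan. We call $a_0(P)$ the *token* of $P$. The token of a path of score zero is the trivial path $\langle v_s\rangle$.

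**Definition 5. Key.** *Give each clan $C$ of level at most $r$ an independent Poisson process of rate 2, with arrival times $G_C(1)<G_C(2)<\cdots$. Put $t_0(P)=1$. For $0\le\ell\le r$, with $C$ the $\ell$-clan of $P$, put*

$$t_{\ell+1}(P)=s_C+G_C(\lceil t_\ell(P)\rceil).\tag{2}$$

*Here $s_C=t_{\ell+1}(Q^-)$ if the founder $Q$ of $C$ has a parent in the same $(\ell+1)$-clan, and $s_C=0$ otherwise. The key of $P$ is*

$$\kappa(P)=\big(h(P),t_{r+1}(P),\dots,t_1(P)\big),$$

*ordered lexicographically. Paths of score zero have key $-\infty$.*

**Example 2.** *For $r=0$, a path draws an exponential priority on entering an octave and keeps it until it leaves that octave. Paths are compared first by octave and then by priority. For larger $r$, progress within an octave also raises the key.*

The numbers $s_C+G_C(j)$ are the *ring times* of $C$. The offset $s_C$ depends only on processes of clans whose founders have fewer edges. Thus, almost surely, distinct $\ell$-clans have no common ring time, and we assume this throughout. Paths with the same $t_{\ell+1}$ then lie in the same $\ell$-clan. In particular, two paths have the same key exactly when they have the same token.

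**Lemma 1.** *The key is monotone: $\kappa(P)\ge\kappa(P^-)$.*

**Proof.** This is clear if $P$ and $P^-$ have the same token, if they lie in different octaves, or if $OS(P^-)=0$. Otherwise, let $\ell$ be the highest level at which their clans differ. Then $P$ is the founder of its $\ell$-clan, so $t_{\ell+1}(P)>t_{\ell+1}(P^-)$. At each higher level, (2) applies the same nondecreasing map to both paths. ■

**Definition 6. Clock Dominance.** *For two paths ending at the same node, $P$ clock-dominates $P'$ if $BS(P)\le BS(P')$ and $\kappa(P)\ge\kappa(P')$.*

Algorithm CDD (Clock Dominance based Dijkstra) is the usual label-setting search with this test. Its queue is ordered by increasing budget score, then by decreasing key, and then by a fixed numbering of the last edge. The Poisson processes are sampled only as needed.

**Algorithm 1: CDD**

```
1  L(v) ← ∅ for every node v; enqueue the trivial path ⟨v_s⟩
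2  while the queue is not empty do
3      dequeue P, and let v be its last node
4      if the last label of L(v) exists and has key ≥ κ(P) then continue
5      append P to L(v)
6      for each edge (v,w) with BS(P) + b(v,w) ≤ Δ do
7          compute the scores and the key of P → w, and enqueue it
8  return the lists L(v)
```

A path is *generated* if it is enqueued, and *stored* if it reaches line 5. Edge budgets are positive, so all generated paths of a given budget score are enqueued before any of them is dequeued. Budget scores and keys therefore both increase strictly along each list $L(v)$.

A *state* is a pair $(v,B)$ with $B\le\Delta$. Write $(u,A)\preceq(v,B)$ if $A+\mathrm{dist}(u,v)\le B$, where distance is measured by budgets. A path $P$ ending at $u$ *reaches* a state $\sigma$ if $(u,BS(P))\preceq\sigma$. The *owner* of $(v,B)$ is the label of largest key among those in $L(v)$ with budget score at most $B$.

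**Lemma 2.** *Run Algorithm 1 with any monotone key. If a generated path $Q$ reaches $\sigma$, then $\sigma$ has an owner whose key is at least that of $Q$.*

**Proof.** Each generated path is stored or dominated by a stored path. The admissible one-edge extensions of that stored path are generated, and their keys are no smaller. Apply this repeatedly along a shortest route from the last node of $Q$ to the node of $\sigma$. ■

**Theorem 1.** *On every instance of Section III, with probability at least $1-1/n$, CDD returns an $O(\log n\log^3c)$-accurate labeling of width $O(1+\Lambda(c+\log n))$.*

## V. Analysis of CDD

The keys determine which labels survive, and the survivors determine all later gains. We therefore cannot treat the set of competing paths as independent of the keys. We handle this dependence by replaying the search in increasing order of keys.

### A. Replaying the Search

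Let $x_1,x_2,\dots$ be the generated tokens in increasing order of keys. After $x_1,\dots,x_i$, a token $x$ is *pending* if it is generated, it is not among them, and the token of $x^-$ is among them. For $i=0$, only the trivial path is pending. By Lemma 1, $x_{i+1}$ is the pending token of least key.

**Lemma 3.** *For a fixed instance, the set of pending tokens is determined by the sequence $x_1,\dots,x_i$ alone.*

**Proof.** Assume $i\ge1$. Let $W$ be the set of admissible paths whose tokens are among $x_1,\dots,x_i$. It is prefix-closed. The pending tokens are exactly the admissible paths outside $W$ whose parents are stored paths in $W$.

Consider an auxiliary run in which paths with token $x_j$ have key $j$ for $j\le i$, and all other paths have key $\infty$. This key is monotone and depends only on the sequence. It suffices to show that the real and auxiliary runs store the same paths of $W$.

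The two runs order $W$ in the same way. In both, every generated path outside $W$ has a larger key than every path in $W$. Hence a generated path $P\in W$ ending at $v$ is discarded exactly when one of the following holds:

(a) an earlier stored path of $W$ ends at $v$ and has at least the key of $P$;

(b) a stored path outside $W$ ends at $v$ with budget score at most $BS(P)$.

Condition (b) is equivalent to:

(b′) some admissible $Q\notin W$, whose parent is a stored path in $W$, reaches $(v,BS(P))$.

For the forward direction, take the shortest prefix outside $W$. For the converse, apply Lemma 2.

In (b′) we have $BS(Q^-)<BS(P)$. Thus (a), (b′) and the generation of $P$ depend only on which earlier paths of $W$ are stored. Induction in queue order completes the proof. ■

We now define a *schedule* that serves the tokens one at a time. After each service, it obtains the pending set from the auxiliary run of Lemma 3. A clan is *born* when its founder becomes pending. Each clan of level at least 1 has a clock, which starts at 0 and moves only during the *turns* of that clan.

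- A turn of a $0$-clan serves its token, unless the token was already served.
- The $j$-th turn of an $(\ell+1)$-clan moves its clock through $(j-1,j]$. An $\ell$-clan $C$ inside it, born at clock reading $s$, rings at the readings $s+G_C(1),s+G_C(2),\dots$. At each ring, the clock pauses while $C$ takes one turn.

If the trivial path has score zero, it is served first. The octaves are then handled in increasing order. Each takes turns until it has no pending token. If an octave still has a pending token after $D$ turns, the schedule halts with an *overrun*.

**Lemma 4.** *Until it halts, the schedule serves $x_1,x_2,\dots$ in this order. A pending token $x$ of positive score is served when the clocks of its clans read $t_1(x),\dots,t_{r+1}(x)$. Without an overrun, all generated tokens are served.*

**Proof.** We use induction on the number of services. We first check that each $\ell$-clan $C$ born so far was born at reading $s_C$. This is clear if its founder $Q$ is trivial. Otherwise, $Q$ became pending when the token of $Q^-$ was served. If $Q^-$ lies in the same $(\ell+1)$-clan, the reading was $t_{\ell+1}(Q^-)$ by induction. If not, the enclosing clan was either newly born or a later octave, and the reading was 0.

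A pending token $x$ is therefore due at reading $t_1(x)$ of its $1$-clan. This falls in turn $\lceil t_1(x)\rceil$ of that clan, which occurs at reading $t_2(x)$ of its $2$-clan. Continuing upward gives (2).

Now take two pending tokens in the same octave, and let $j$ be the largest index at which their values $t_j$ differ. They lie in the same $j$-clan, whose clock reaches the smaller value first. Hence the next token served is the pending token of least key. Without an overrun, the schedule ends only when no token is pending. ■

The schedule consults a Poisson process only through the rings that have already occurred. This gives two facts.

**(F1)** Given the history at the start or end of a turn, the clock time until the next ring of any born clan is exponential with rate 2.

**(F2)** The event that a clan $C$ is born is independent of $G_C$.

### B. Counting the Clans along a Chain

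Fix a chain of states $\sigma_0\preceq\dots\preceq\sigma_q$, independently of the keys. We add a *watcher* to the schedule. At the start, and whenever its watched token has just been served, it picks a pending token that reaches $\sigma_j$ for the least possible $j$. It breaks ties in a fixed way, and it retires if there is no such token.

A turn of a clan is *marked* if the clan contains the watched token when the turn starts. During an unmarked turn, the watched token is not served and so does not change. Thus every turn nested in an unmarked turn is unmarked. Let $M_{h,\ell}$ be the number of marked turns of $\ell$-clans in octave $h$.

**Lemma 5.** *Let $x$ be the token of the owner of some $\sigma_j$. If $x$ has positive score and is served, then every clan containing $x$ has a marked turn.*

**Proof.** Consider the watcher's last decision before $x$ is served. At that time, the shortest unserved token among the prefixes of $x$ was pending, and it reaches $\sigma_j$. So the watcher picked a token $w$ that reaches some $\sigma_{j'}$ with $j'\le j$. This token also reaches $\sigma_j$, and Lemma 2 gives $\kappa(w)\le\kappa(x)$. Since $w$ is not served before $x$, Lemma 4 gives $w=x$. The turn that serves $x$ is therefore marked, and so are all turns enclosing it. ■

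**Lemma 6.** *For $0\le\ell\le r$ and $d=r+1-\ell$,*

$$\mathbb E[M_{h,\ell}]\le2^dD,\qquad\Pr[M_{h,\ell}\ge2^{d+2}D]\le e^{-D}.$$

**Proof.** Let $Z_k$ be the size of generation $k$ in a branching process with $Z_0=1$ and Poisson(2) offspring. We claim that, given the history at the start of a turn of an $i$-clan, the number of marked level-$\ell$ turns in it is stochastically dominated by $Z_{i-\ell}$.

This is clear for $i=\ell$. For $i>\ell$, only marked subturns of level $i-1$ contribute. Consider the start of the turn, or the end of one of these subturns. If no token of the clan is being watched, there are no further marked subturns. Otherwise, the watched token stays fixed until its own $(i-1)$-clan rings, and that ring starts the next marked subturn. By (F1), the wait is exponential with rate 2, given the whole history.

The marked subturns can thus be coupled with an initial segment of the points of a rate-2 Poisson process on a unit interval. By induction, each contribution is dominated by $Z_{i-1-\ell}$, given everything before it. Coupling the contributions successively with independent copies proves the claim.

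An octave has at most $D$ turns, so $M_{h,\ell}$ is dominated by a sum of $D$ independent copies of $Z_d$. This gives the bound on the mean.

For the tail, let $\theta_0=2^{-d-1}$ and $\theta_{k+1}=2(e^{\theta_k}-1)$, so that $\mathbb E[e^{\theta_0Z_d}]=e^{\theta_d}$. The inequality $e^y-1\le y/(1-y/2)$ for $0\le y<2$ gives

$$\frac1{\theta_{k+1}}+\frac12\ \ge\ \frac12\left(\frac1{\theta_k}+\frac12\right)\qquad\text{whenever }\theta_k<2.$$

By induction, $1/\theta_k+1/2\ge2^{d+1-k}$, and hence $\theta_k\le2/3$, for all $k\le d$. Markov's inequality bounds the required probability by $e^{2D/3-2D}\le e^{-D}$. ■

For a node $v$, consider the chain of all states $(v,BS(P))$, where $P$ ranges over the admissible paths to $v$. We call it the *waiting chain* of $v$. Each label in $L(v)$ owns a state of this chain, and distinct labels in $L(v)$ have distinct tokens. Lemma 5, applied to this chain, gives

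$$\#\{P\in L(v):\text{the token of }P\text{ is served}\}\ \le\ 1+\sum_hM_{h,0}.\tag{3}$$

### C. Overruns Are Unlikely

**Lemma 7.** *The probability of an overrun is at most $Ne^{-\lambda}$, where*

$$N=(r+1)\big(1+m(1+\Lambda2^{r+1}D)\big).$$

**Proof.** Put $J_\ell=(\ell+1)^2\lambda$, so that $J_{r+1}=D$. Call an $\ell$-clan $C$ *slow* if $G_C(J_\ell)>J_{\ell+1}/2$. This means that a Poisson variable of mean $J_{\ell+1}$ is below $J_\ell$. By the Chernoff bound, its probability is at most

$$\exp\left(-\frac{(J_{\ell+1}-J_\ell)^2}{2J_{\ell+1}}\right)=\exp\left(-\frac{(2\ell+3)^2\lambda}{2(\ell+2)^2}\right)\le e^{-\lambda}.$$

Every nontrivial token that becomes pending extends, by one edge, a label whose token is served. Each token founds at most $r+1$ clans. By (3) and Lemma 6, the expected number of born clans is at most $N$. By (F2), the probability that some born clan is slow is at most $Ne^{-\lambda}$.

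Suppose that no born clan is slow. We show by induction on $\ell$ that $t_\ell(x)\le J_\ell$ for every token $x$ of positive score that becomes pending. This holds for $\ell=0$. If $C$ is the $\ell$-clan of $x$, then (2) gives

$$t_{\ell+1}(x)\le s_C+J_{\ell+1}/2.$$

If $s_C\ne0$, then $\ell<r$ and $s_C=t_{\ell+1}(y)$ for a served token $y$ in the lower half of the same $(\ell+1)$-cell. An $\ell$-clan in the lower half has offset 0. The same inequality applied to $y$ then gives $s_C\le J_{\ell+1}/2$, which completes the induction.

Thus $t_{r+1}(x)\le D$ for all these tokens, and Lemma 4 excludes an overrun. ■

### D. The Error Bound

For an admissible path $O=\langle o_0,\dots,o_q\rangle$, the *chain of $O$* consists of the states $\sigma_j=(o_j,BS(\langle o_0,\dots,o_j\rangle))$.

**Lemma 8.** *Suppose that there is no overrun and that the chain of $O$ satisfies $M_{h,\ell}\le2^{r+3-\ell}D$ for all $h$ and all $\ell\le r$. Then the owner $P_q$ of its last state satisfies*

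$$OS(O)\le(32r+33)D\cdot OS(P_q).$$

**Proof.** The trivial path reaches every $\sigma_j$, so $\sigma_j$ has an owner $P_j$. Each $P_j$ contains $o_j$ and reaches $\sigma_q$. By Lemma 2, $\kappa(P_j)\le\kappa(P_q)$. If $OS(P_q)=0$, then all $P_j$ have score zero, and so does $O$. Otherwise, put $h^*=h(P_q)$. No $P_j$ lies in a higher octave.

Let $X$ be the union of the node sets of the tokens of those $P_j$ that have positive score. Such a path and its token lie in the same $0$-cell, so

$$f(\{o_j\}\mid X)\le OS(P_j)-OS(a_0(P_j))\le2^{h^*-r}.$$

If $OS(P_j)=0$, this marginal value is zero. Summing over the distinct nodes of $O$ and using (1), we get

$$OS(O)\le f(X)+c\,2^{h^*-r}\le f(X)+D\,2^{h^*}.$$

To bound $f(X)$, build $X$ by adding the founders of all clans that contain these tokens, from level $r$ down to level 0. A level-$r$ founder in octave $h$ has score below $2^{h+1}$. A founder at level $\ell<r$ extends the founder of its enclosing clan, which has already been added. Their scores lie in one $(\ell+1)$-cell, so by submodularity it adds at most $2^{h+\ell+1-r}$.

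By Lemma 5, at most $M_{h,\ell}$ founders are added at level $\ell$ in octave $h$. Hence

$$f(X)\le\sum_{h\le h^*}\sum_{\ell=0}^r2^{h+\ell+1-r}M_{h,\ell}\le16(r+1)D\sum_{h\le h^*}2^h=32(r+1)D\,2^{h^*}.$$

The lemma follows because $2^{h^*}\le OS(P_q)$. ■

**Proof of Theorem 1.** For each node and each octave, fix an admissible path of least budget score that ends at that node and lies in that octave, if one exists. Consider the chains of these at most $n\Lambda$ paths, together with the $n$ waiting chains.

By Lemmas 6 and 7, there is no overrun and all these chains satisfy $M_{h,\ell}\le2^{r+3-\ell}D$, except with probability at most

$$Ne^{-\lambda}+n(\Lambda+1)\Lambda(r+1)e^{-D}\le n^{O(1)}\lambda e^{-\lambda}.$$

This is at most $1/n$ when $\gamma$ is large enough.

On this event, (3) and (1) bound the width by $1+\Lambda2^{r+3}D=O(1+\Lambda(c+\log n))$. For any admissible path of positive score, one of the fixed paths has the same last node, no larger budget score and at least half the objective score. Lemma 8 therefore gives accuracy

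$$2(32r+33)(r+2)^2\lambda=O(\log n\log^3c).$$

Paths of score zero are covered by Lemma 2. ■

**Complexity Analysis.** A run of width $\beta$ generates at most $1+m\beta$ paths, each with one oracle call. A path is represented by its scores, its key, and pointers to its parent and its $r+1$ clans. In the event used above, no born clan is slow, so each clan needs at most $D$ Poisson arrivals. Key computations and queue operations then take polylogarithmic time per path. The total time is $\tilde O(n+m\beta)$.

## VI. Path Trees and Budgeted Queries

**Theorem 2.** *Let $\mathcal G$ be a DAG without a budget constraint in which $v_s$ reaches every node, and let $f$ be nonnegative, monotone and submodular. CDD keeps one label per node and makes at most $m+1$ oracle calls. Its labels are the root paths of a spanning tree. With probability at least $1-1/n$, it runs in $\tilde O(m)$ time and all these paths are $O(\log n\log^3c)$-approximate for their destinations.*

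**Proof.** Take a topological numbering $\pi$, and set $b(u,v)=\pi(v)-\pi(u)$ and $\Delta=n$. Every path from $v_s$ is admissible, and all paths to one node have the same budget score. Hence each list has exactly one label. A prefix-closed family with one path per node is a spanning tree. Now apply Theorem 1. ■

**Theorem 3.** *Consider a feasible CPS-SM query in a directed graph with positive edge budgets and a nonnegative monotone submodular objective. With probability at least $1-1/n$, CDD yields an $O(\log n\log^3c)$-approximation within the budget limit. It uses $O((c+\log n)\log c)$ labels per node and $\tilde O(mc)$ time and oracle calls. On some instances, every labeling that contains a $\rho$-approximate answer has width at least $(c-1)/\rho$.*

**Proof.** Using two shortest-path computations, keep only the nodes that lie on a feasible path from $v_s$ to $v_t$. Let $\mu$ be their largest singleton value. If $\mu=0$, every feasible path is optimal.

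Otherwise, run CDD on $f+\mu$, with the original $n$ in its parameters. All scores lie in $[\mu,(c+1)\mu]$, so $\Lambda=O(\log c)$. Return the better of the best label at $v_t$ and a feasible path through a node of value $\mu$. If the returned path has $f$-value $A$ and the labeling is $\rho$-accurate, the optimum is at most $\rho(A+\mu)\le2\rho A$. Theorem 1 and the complexity analysis give the upper bounds.

For the last statement, take a bidirected star with center $v_s=v_t$, $c-1$ leaves, unit budgets and $\Delta=2(c-1)$. Let $f$ count the visited leaves. The optimum is $c-1$, and a label that visits $k$ leaves has at least $k$ prefixes ending at the center. ■

## VII. Lower Bounds

We return to DAGs without a budget constraint.

**Definition 7. Online Rule.** *An online rule knows $n$ and receives the nodes in topological order, together with their incoming edges. It may evaluate $f$ on any set of revealed nodes and use unlimited computation. It must fix $L(v)$ when $v$ arrives, and its labels must be prefix-closed.*

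The algorithm of Theorem 2, with $c=n$, is a randomized online rule.

**Theorem 4.** *Fix $\beta\ge1$ and let $\delta=1/(2\beta^2+\beta)$. For all sufficiently large $n$, the following hold for $n$-node DAGs with weighted coverage objectives.*

*(a) Every deterministic online rule of width at most $\beta$ loses a factor $\Omega(n^\delta)$ at the target of some instance.*

*(b) There is an instance on which every labeling of width at most $\beta$, however computed, loses a factor $\Omega((\log n)^\delta)$ at some node.*

**Proof.** For an integer $T\ge2$, put $p=T^{-1/\beta}$ and $w_t=1+\beta^2(\beta+1)t(t-1)$. Use $w_T$ colors, and associate with them independent events $A_z$ of probability $p$. Each node carries an event, and $f(S)$ is the probability of the union of the events in $S$. This is a weighted coverage function.

A *ranked* node $u$ has a nonempty set $K(u)$ of at most $\beta$ colors and carries $\bigcap_{z\in K(u)}A_z$. All other nodes carry the empty event. The out-neighbors of the source are the nodes of rank 1, one with $K(u)=\{z\}$ for each color $z$. The color of a path is that of its rank-1 node.

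Playing against the rule, we construct ranks $t=1,\dots,T$ with three invariants.

1. Each label at a rank-$t$ node $u$ has a color $z\in K(u)$ and covers exactly $A_z$.
2. Each rank-$t$ node $u$ ends some path from the source that visits $t$ ranked nodes with pairwise disjoint color sets. We denote the union of these sets by $H(u)$. Thus $K(u)\subseteq H(u)$ and $|H(u)|\le\beta t$.
3. Every set of $w_t$ colors contains $K(u)$ for some rank-$t$ node $u$.

These hold for $t=1$. To construct rank $t+1$, repeat the following step while some set $S$ of $w_{t+1}$ colors violates invariant 3 for that rank.

Let $q=2\beta(\beta+1)t$. Since $w_{t+1}=w_t+\beta q$, invariant 3 lets us greedily choose $q$ rank-$t$ nodes with disjoint color sets inside $S$. Say that two of them conflict if the set $H$ of one meets the set $K$ of the other. Each $H(u)$ meets at most $\beta t-1$ of the other color sets. The conflict graph thus has average degree at most $2\beta t-2$. By Turán's theorem, it has an independent set of size at least $q/(2\beta t-1)\ge\beta+1$.

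Choose $u_0,\dots,u_\beta$ in this set, and reveal a merge node with an edge from each of them. Let $K$ be the set of colors of the labels that the rule keeps there. If it keeps none, let $K=K(u_0)$. Then reveal a rank-$(t+1)$ node with color set $K$, whose only in-neighbor is the merge node.

Invariant 1 holds because the new event is contained in $A_z$ for every $z\in K$. Since $|K|\le\beta$, the set $K$ misses some $K(u_j)$. It is then contained in the union of the other color sets, which are disjoint from $H(u_j)$. The path through $u_j$ proves invariant 2.

Finally, $K\subseteq S$, so this color set is new at rank $t+1$. Each rank is therefore finished after at most $w_T^\beta$ steps. The whole construction takes $O(T^{2\beta+1})$ steps.

By invariant 3, a node of rank $T$ exists. All its labels have score $p$, while invariant 2 gives a path to it of score at least

$$1-(1-p^\beta)^T\ge1-1/e.$$

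The loss at this node is $\Omega(T^{1/\beta})$. For (a), attach the target to it, take $T=\Theta(n^{1/(2\beta+1)})$, and pad the graph with isolated nodes.

For (b), fix the order in which the construction makes its choices. It then depends on the rule only through the successive sets $K$, and each step has at most $2^{\beta(\beta+1)}$ outcomes. Build one DAG that branches on all outcomes, using fresh nodes in every branch. It has $2^{O(T^{2\beta+1})}$ nodes.

Given any labeling of width at most $\beta$, follow the branch selected by its labels at the merge nodes. The nodes of this branch receive edges only from the same branch, so the three invariants hold along it. The loss is again $\Omega(T^{1/\beta})$. Taking $T=\Theta((\log n)^{1/(2\beta+1)})$ and padding proves (b). ■

Paths in these instances have $O(T)$ nodes. For $\beta=1$, the loss in (b) is thus linear in the number of nodes on a longest path. Some dependence on $n$ is therefore necessary in Theorem 2.

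## VIII. Conclusion

For nonnegative monotone submodular objectives, pairwise dominance with a random key loses only a polylogarithmic factor over the entire search, with high probability. In DAGs without a budget constraint, one label per node suffices, and the worst-case loss of the best tree lies between $\Omega(\log^{1/3}n)$ and $O(\log^4n)$. An online rule of constant width needs randomness to achieve any polylogarithmic ratio. The exact exponent of the logarithm remains open, as does the practical value of clock dominance on road networks.
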